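\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\T}{\mathsf T}

\title{Sharp Tail Growth of the Score for\\ Linear-Plus-Bounded Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether time reversal preserves the class of diffusions whose drift is
linear up to a bounded Lipschitz term. It does not, and we determine the loss
exactly. For data with bounded support or Gaussian tails, the score differs
from a linear field by at most $(c+o(1))\sqrt{|y|}\log|y|$. The constant $c$ is
explicit and involves the nonlinear term only through its supremum norm. In
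every dimension $d\ge2$, one smooth autonomous shear layer attains this
constant for the variance-exploding model, the variance-preserving model, and
the invariant law. For this drift the score is not even one-sided Lipschitz at
any positive time, although the data may be standard Gaussian. The example also
shows that the kernel hypothesis in Nakano's analysis of the exponential
integrator does not follow from the coefficient conditions. A mean-square form
of that hypothesis always holds and suffices for the half-order error bounds.
The proofs use the relative entropy of diffusion bridges on all time scales.
\end{abstract}

\noindent\textbf{Keywords.}
Time reversal, score function, logarithmic gradient estimates, diffusion
bridges, perturbed Ornstein--Uhlenbeck processes.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.}
60J60, 35K08, 60H10.

\section{Introduction}\label{sec:intro}

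\subsection{Background}

A score-based sampler~\cite{song} simulates the time reversal of a forward
diffusion, whose drift contains the score $\nabla\log p_t$~\cite{hp}. Suppose
that the forward drift is linear and that the data are Gaussian or have bounded
support. At each positive time the score is then linear up to a bounded
Lipschitz term. Lipschitz continuity of the score is also a common hypothesis
in convergence proofs~\cite{chen}.

Nakano~\cite{nakano} analyzes the exponential integrator when the
\emph{forward} drift is linear up to a bounded Lipschitz term. The analysis
assumes that a certain combination of the two endpoint gradients of the
log-kernel is bounded. Its first-order theorem also assumes a Lipschitz score.
In the stationary example of that paper both assumptions hold, and the reverse
drift is again linear plus bounded. This suggests a structural question. Is the
class closed under time reversal, and if not, how far from linear can the
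reverse drift be?

\subsection{The class of forward dynamics}

The forward process solves
\begin{equation}\label{eq:forward}
 dX_t=\big(A(t)X_t+b(t,X_t)\big)\,dt+\sigma(t)\,dW_t,
 \qquad X_0\sim\mu_{data},
\end{equation}
with $|b|\le B_0$ and $a:=\sigma\sigma^\T\succeq\lambda_0I_d$. At forward time
$t$, its reversal has drift $-A(t)y-b(t,y)+a(t)\nabla\log p_t(y)$. The question
therefore concerns the difference between the score and the Gaussian score
$-\Sigma_t^{-1}y$, where $\Sigma_t$ is the tail covariance defined in
Section~\ref{sec:setup}. The linear part covers the variance-exploding (VE)
and variance-preserving (VP) models.

\subsection{Our contribution}

\noindent\textbf{(a) The exact growth of the nonlinear part of the score.}
Throughout the class, for data with bounded support or Gaussian tails,
\begin{equation}\label{eq:headline}
 |\nabla\log p_t(y)+\Sigma_t^{-1}y|
 \le\sqrt{\frac{B_0|\Sigma_t^{-1}y|}{\lambda_0}}\,\log|y|+O\big(\sqrt{|y|}\big),
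 \qquad |y|\to\infty
\end{equation}
(Theorems~\ref{thm:kernel} and~\ref{thm:marginal}). For $d\ge2$, the exponent,
the logarithm, and the constant are all optimal (Theorem~\ref{thm:sharp}). For
example, the invariant density $p_\infty$ of
$dX_t=(-X_t+b(X_t))\,dt+\sqrt2\,dW_t$ satisfies
\[
 \max_{b\in C_b^\infty,\ |b|\le B_0}\ \limsup_{|y|\to\infty}
 \frac{|\nabla\log p_\infty(y)+y|}{\sqrt{|y|}\,\log|y|}=\sqrt{\frac{B_0}{2}}
\]
(Corollary~\ref{cor:invariant}). A Lipschitz score would force the left-hand
side of~\eqref{eq:headline} to be $O(\sqrt{|y|})$. The logarithm thus shows
that a smooth perturbation, however small, can destroy Lipschitz continuity
instantly (Corollary~\ref{cor:lip}). We also answer in the negative the
question in~\cite[Remark~6]{nakano} of whether the kernel hypothesis follows
from the coefficient conditions, and we remove that hypothesis from the
half-order error bounds (Corollary~\ref{cor:hypothesis}).

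\noindent\textbf{(b) Analytical mechanism.}
A bridge that ends at distance $R$ has momentum of order $R$. It therefore
experiences $b$ as a potential of depth of order $R$, which can change its
velocity by order $\sqrt R$. Such a change can recur on each dyadic time scale
between $R^{-1/2}$ and $1$, and the score records the final velocity.

The deterministic form of this acceleration was discovered by Khanin, Khmelev,
and Sobolevskii~\cite{kks}. For a time-dependent potential bounded in $C^1$,
they show that action minimizers on $[0,T]$ have terminal speed $O(\log T)$,
and that this order is attained by a step moving along a curve of the form
$s\log(T/s)$. We borrow both the comparison across scales and this profile. The
new points are the connection with scores, the passage from minimizers to
bridges with noise of fixed strength, the realization by an autonomous drift,
and the matching constants.

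\noindent\textbf{Positioning.}
Table~\ref{tab:comparison} lists the closest estimates. The pointwise bounds
known to us for this class allow the difference in~\eqref{eq:headline} to be as
large as the Gaussian score itself.

\begin{table}[tb]
\centering
\caption{Gradient estimates for perturbed Gaussian dynamics.}
\label{tab:comparison}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.24\linewidth}>{\raggedright\arraybackslash}p{.34\linewidth}>{\raggedright\arraybackslash}p{.37\linewidth}@{}}
\hline
Work & Setting & Conclusion\\
\hline
Sheu~\cite{sheu}
& kernels, bounded smooth coefficients
& $|\nabla\log p|\le C(t^{-1/2}+|y-x|/t)$\\
Bogachev--R\"ockner~\cite{br}, Bogachev--Kosov--Shaposhnikov~\cite{bks}
& invariant laws of perturbed Ornstein--Uhlenbeck processes
& dimension-free integral bounds on the relative density and its gradient\\
Monmarch\'e--Wang~\cite{mw}
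& invariant laws, structural conditions on the perturbation
& the log-density ratio is bounded plus Lipschitz\\
Khanin--Khmelev--Sobolevskii~\cite{kks}
& no noise, time-dependent potential, long horizon $T$
& the maximal speed of minimizers has order $\log T$\\
Nakano~\cite{nakano}
& linear-plus-bounded drift, kernel hypothesis
& uniform $L^2$ bound on the score\\
Present work
& linear-plus-bounded drift, no kernel hypothesis
& Gaussian score plus a remainder of order $\sqrt{|y|}\log|y|$, with the best constant\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Notation.}
We write $\varphi_V$ for the density of $N(0,V)$, $D_{KL}$ for relative
entropy, $\e_1,\dots,\e_d$ for the standard basis, and
$\log_+:=\max\{\log,0\}$. The space $C_b^\infty$ consists of smooth functions
that are bounded together with each derivative. For $U\subset\mathbb R$, $|U|$
is Lebesgue measure.

\section{Setting and bridge identities}\label{sec:setup}

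We work on a finite horizon $[0,T]$ under two conditions.

\noindent\textbf{Data condition.}
\begin{enumerate}
\item[(G)] Either $\mu_{data}$ has bounded support, in which case we put
$\Sigma_0:=0$, or it has a density with
$|\log(p_{data}(x)/\varphi_{\Sigma_0}(x))|\le C_0(1+|x|)$ for some positive
definite $\Sigma_0$ and some $C_0<\infty$.
\end{enumerate}
Finite Gaussian mixtures with a common covariance satisfy (G).

\noindent\textbf{Coefficient condition.}
\begin{enumerate}
\item[(F)] $A$, $\sigma$, and $b$ are Borel measurable, $b(t,\cdot)\in C^1$, and
\[
 \|A\|_{\mathrm{op}}\le M_A,\qquad |b|\le B_0,\qquad
 \|\nabla b\|_{\mathrm{op}}\le L_b,\qquad
 \lambda_0I_d\preceq a\preceq\Lambda_0I_d
\]
for positive constants $M_A,B_0,L_b,\lambda_0,\Lambda_0$.
\end{enumerate}
This is weaker than the coefficient condition in~\cite{nakano}. Only laws
matter, so we take $\sigma=a^{1/2}$. Unless stated otherwise, $C$ denotes a
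constant determined by $d$, $T$, and the constants in (F).

Let $\Phi(t,s)$ be the propagator of $A$ from time $s$ to time $t$. For
$0\le s<t\le T$, put $\tau:=t-s$ and
\[
 V(s,t):=\int_s^t\Phi(t,u)a(u)\Phi(t,u)^\T du,
 \qquad
 \lambda_0e^{-2M_A\tau}\tau I_d\preceq V(s,t)\preceq\Lambda_0e^{2M_A\tau}\tau I_d.
\]
The kernel for $b=0$ and its score are
\[
 q(s,x,t,y):=\varphi_{V(s,t)}\big(y-\Phi(t,s)x\big),\qquad
 g=g(s,x,t,y):=-V(s,t)^{-1}\big(y-\Phi(t,s)x\big).
\]

Fix $(s,x,t,y)$. Let $Q$ be the law of the linear diffusion pinned at $x$ at
time $s$ and at $y$ at time $t$. In statements about bridges, $X$ is the
canonical process. We write $X=\bar X+\xi$, where the mean path is given by
\begin{equation}\label{eq:mean}
 \partial_u\bar X_u=A(u)\bar X_u+a(u)\ell_u,\qquad \bar X_s=x,\qquad
 \ell_u:=-\Phi(t,u)^\T g.
\end{equation}
With $G_u:=g(u,X_u,t,y)$, the centered part solves
\begin{equation}\label{eq:bridge}
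 d\xi_u=\big[A(u)\xi_u-a(u)\Phi(t,u)^\T(G_u-g)\big]du+\sigma(u)\,dW_u,
 \qquad\xi_s=0.
\end{equation}
Here $W$ is a $Q$-Brownian motion that generates the canonical filtration. Put
$\Pi_u:=V(u,t)^{-1}\Phi(t,u)\sigma(u)$. Since
$y-\Phi(t,u)\bar X_u=-V(u,t)g$, the product rule gives
\begin{equation}\label{eq:G}
 G_u-g=V(u,t)^{-1}\Phi(t,u)\xi_u=\int_s^u\Pi\,dW,\qquad
 \Pi_u\Pi_u^\T=\partial_u V(u,t)^{-1}.
\end{equation}
In particular, the law of $\xi$ does not depend on $(x,y)$.

For bounded progressively measurable $\phi$, set
$I(\phi):=\int_s^t\phi_u^\T a(u)^{-1}(d\xi_u-A(u)\xi_u\,du)$. Let $Z$ be any of
\[
 \sqrt{t-u}\,|G_u-g|,\qquad \frac{|\xi_u|}{\sqrt{t-u}},\qquad
 \frac{\sup_u|\xi_u|}{\sqrt\tau},\qquad
 \frac{|I(\phi)|}{\sqrt\tau\,\|\phi\|_\infty}.
\]
Then, for every probability measure $P'\ll Q$,
\begin{equation}\label{eq:subg}
 \E_Q\exp(Z^2/C)\le2,\qquad
 \E_{P'}Z^2\le C\big(1+D_{KL}(P'\,\|\,Q)\big).
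\end{equation}
Indeed, $G_u-g$ is centered Gaussian with covariance at most $V(u,t)^{-1}$.
This gives the first inequality for the first two variables. For the other two,
use~\eqref{eq:bridge}, the triangle inequality for the sub-Gaussian norm,
$\int_s^t(t-u)^{-1/2}du=2\sqrt\tau$, and the exponential martingale inequality.
The second inequality follows from the first and the Gibbs inequality
$\E_{P'}Y\le D_{KL}(P'\,\|\,Q)+\log\E_Qe^Y$.

Write $b_u:=b(u,X_u)$. The Girsanov exponent
$\int_s^tb_u^\T a^{-1}(dX_u-AX_u\,du)-\frac12\int_s^tb_u^\T a^{-1}b_u\,du$
equals
\[
 S:=\int_s^tb_u\cdot\ell_u\,du+S^\circ,\qquad
 S^\circ:=I(b)-\frac12\int_s^tb_u^\T a^{-1}b_u\,du.
\]
By~\eqref{eq:subg}, $S$ has all exponential moments under $Q$, and
\begin{equation}\label{eq:Scirc}
 \E_{P'}|S^\circ|\le C\sqrt{\tau\big(1+D_{KL}(P'\,\|\,Q)\big)}.
\end{equation}
Define
\[
 r(s,x,t,y):=\log\E_Qe^S,\qquad P:=e^{S-r}Q,\qquad
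 H(s,x,t,y):=D_{KL}(P\,\|\,Q)=\E_PS-r.
\]
Girsanov's theorem and conditioning on the endpoint show that $p:=qe^r$ is a
transition density of~\eqref{eq:forward} and that $P$ is the corresponding
bridge. This representation is classical; see, for example,~\cite{dh}.

The exponent $S$ is additive in time and $Q$ is Markov. Hence, under $P$, the
conditional law of the path after time $u$ is the bridge from $(u,X_u)$ to
$(t,y)$. The law of the path up to time $u$ has density
$p(u,X_u,t,y)/p(s,x,t,y)$ relative to the diffusion~\eqref{eq:forward} started
at $(s,x)$.

We also use F\"ollmer's drift~\cite{follmer}. Since $P$ is equivalent to $Q$
and has finite entropy, there is an adapted process $\omega$ such that
$\widetilde W:=W-\int_s^\cdot\omega\,du$ is a $P$-Brownian motion,
$\E_P\int_s^t|\omega|^2du<\infty$, and
$S-r=\int_s^t\omega\cdot d\widetilde W+\frac12\int_s^t|\omega|^2du$. The Markov
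property then gives
\begin{equation}\label{eq:energy}
 \mathcal E(\rho):=\E_P\int_{t-\rho}^t|\omega_u|^2du
 =2\,\E_PH(t-\rho,X_{t-\rho},t,y),\qquad 0<\rho\le\tau.
\end{equation}

The next proposition collects the estimates that use a single time scale.
Density bounds of the type~\eqref{eq:r} are known for Brownian motion with
bounded drift~\cite{qz}. We will need the exact leading coefficient
in~\eqref{eq:H}.

\begin{prop}[Single-scale estimates]\label{prop:single}
Assume \textup{(F)}. Then $r$ is $C^1$ in $(x,y)$. With
$\vartheta:=\nabla_y\log p+\Phi(t,s)^{-\T}\nabla_x\log p$,
\begin{gather}
 H\le2B_0\tau|g|(1+C\tau)+C\big(\sqrt\tau+\tau\sqrt{|g|}\big),\label{eq:H}\\
 |r|\le C\big(\sqrt\tau+\tau|g|\big),\label{eq:r}\\
 |\nabla_yr|\le C\big(1+\tau|g|\big),\qquad
 |\vartheta|\le C\big(\sqrt\tau+\tau|g|\big).\label{eq:crude}
\end{gather}
Moreover, for $s<u<t$,
\begin{equation}\label{eq:split}
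 \nabla_yr(s,x,t,y)=\E_P[G_u-g]+\E_P\big[(\nabla_yr)(u,X_u,t,y)\big].
\end{equation}
\end{prop}
\begin{proof}
Put $\Theta:=B_0\int_s^t|\ell_u|\,du\le B_0\tau|g|(1+C\tau)$. Jensen's
inequality and~\eqref{eq:Scirc} give
\[
 -\Theta-C\sqrt\tau\le\E_QS\le r\le r+H=\E_PS\le\Theta+C\sqrt{\tau(1+H)}.
\]
Thus $H\le2\Theta+C\sqrt{\tau(1+H)}$. Since $H$ is finite, it follows that
$1+H\le C(1+\tau|g|)$, and so
\begin{equation}\label{eq:rootH}
 \sqrt{\tau(1+H)}\le C\big(\sqrt\tau+\tau\sqrt{|g|}\big)
 \le C\big(\sqrt\tau+\tau|g|\big).
\end{equation}
Substitution proves~\eqref{eq:H} and~\eqref{eq:r}.

Now regard $S$ as a functional of $\xi$, depending on $(x,y)$ through the
linear functions $\bar X$ and $\ell$. The Jacobian $\nabla b$ is bounded and
continuous in space. By dominated convergence and the Burkholder--Davis--Gundy
inequality, $(x,y)\mapsto S$ is therefore $C^1$ with values in every $L^k$,
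$k<\infty$. Also, $e^S$ is locally bounded in every $L^k$. Hence $r$ is $C^1$,
and a directional derivative $\partial$ satisfies
\[
 \partial r=\E_P\Big[\int_s^tb_u\cdot\partial\ell_u\,du
 +\int_s^t\phi_u\cdot(\ell_u-a^{-1}b_u)\,du+I(\phi)\Big],
 \qquad\phi_u:=\nabla b(u,X_u)\,\partial\bar X_u.
\]
Let $\e$ be a unit vector. In the direction $(0,\e)$, we have
$|\partial\ell|\le C/\tau$ and $|\partial\bar X|\le C$. In the direction
$(\Phi(t,s)^{-1}\e,\e)$, we have $\partial q=0$, $\partial\ell=0$, and
$|\partial\bar X|\le C$, so that $\partial r=\e\cdot\vartheta$. Both bounds
in~\eqref{eq:crude} follow from~\eqref{eq:subg} and~\eqref{eq:rootH}.

By~\eqref{eq:r} and~\eqref{eq:crude}, $p$ and its spatial gradients are bounded
for fixed times. We may therefore differentiate the Chapman--Kolmogorov
equation in $y$, which gives~\eqref{eq:split}.
\end{proof}

\section{Pointwise score estimate}\label{sec:upper}

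At fixed $\tau$, the first bound in~\eqref{eq:crude} is linear in $|g|$. We
apply it only on a final interval of length $|g|^{-1/2}$. On the remaining
interval we use~\eqref{eq:H} at every scale.

\begin{thm}[Transition score]\label{thm:kernel}
Assume \textup{(F)}. For all $0\le s<t\le T$ and $x,y\in\mathbb R^d$,
\[
 |\nabla_y\log p(s,x,t,y)-g|\le F_\tau(|g|),\qquad
 F_\tau(N):=\sqrt{\frac{B_0N}{\lambda_0}}\,\log_+(\tau^2N)+C\sqrt{1+N}.
\]
\end{thm}
\begin{proof}
The left-hand side is $|\nabla_yr|$. Put $N:=|g|$. If $N\le1$ or
$\tau^2N\le1$, the claim follows from~\eqref{eq:crude}. Assume that $N>1$ and
$\delta:=N^{-1/2}<\tau$.

Step 1.
By~\eqref{eq:H}, $1+H\le CN$. For $\delta\le\rho\le\tau$,
\eqref{eq:subg} then gives
\begin{equation}\label{eq:m}
 \E_P|G_{t-\rho}|\le N+C\sqrt{N/\rho}\le CN.
\end{equation}
Apply~\eqref{eq:H} to the bridge from $(t-\rho,X_{t-\rho})$ and take
expectations. By~\eqref{eq:energy}, \eqref{eq:m}, and Jensen's inequality,
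\[
 \frac{\mathcal E(\rho)}\rho\le4B_0N+C\big(N\rho+\sqrt{N/\rho}\big),
 \qquad\delta\le\rho\le\tau.
\]
Integration by parts yields
\begin{equation}\label{eq:weighted}
 \E_P\int_s^{t-\delta}\frac{|\omega_u|^2}{t-u}\,du
 \le\frac{\mathcal E(\tau)}\tau+\int_\delta^\tau\frac{\mathcal E(\rho)}{\rho^2}\,d\rho
 \le4B_0N\Big(\log\frac\tau\delta+C\Big).
\end{equation}

Step 2.
For a unit vector $\e$, put $\nu(\rho):=\e^\T V(t-\rho,t)^{-1}\e$. Then
$\nu(\rho)\le(\lambda_0\rho)^{-1}+C$, and~\eqref{eq:G} gives
$\nu'(\rho)=-|\Pi_{t-\rho}^\T\e|^2$ almost everywhere. Hence
\begin{equation}\label{eq:Pi}
 \int_s^{t-\delta}(t-u)|\Pi_u^\T\e|^2du
 \le\delta\nu(\delta)+\int_\delta^\tau\nu(\rho)\,d\rho
 \le\frac1{\lambda_0}\Big(\log\frac\tau\delta+C\Big).
\end{equation}

Step 3.
By~\eqref{eq:G}, $\E_P[G_{t-\delta}-g]=\E_P\int_s^{t-\delta}\Pi_u\omega_u\,du$.
The Cauchy--Schwarz inequality, \eqref{eq:weighted}, and~\eqref{eq:Pi} give
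\begin{equation}\label{eq:meanG}
 \big|\E_P[G_{t-\delta}-g]\big|
 \le2\sqrt{\frac{B_0N}{\lambda_0}}\Big(\log\frac\tau\delta+C\Big)
 \le\sqrt{\frac{B_0N}{\lambda_0}}\,\log(\tau^2N)+C\sqrt N.
\end{equation}
Take $u=t-\delta$ in~\eqref{eq:split}. By~\eqref{eq:crude} and~\eqref{eq:m},
its last term has norm at most $C(1+\delta N)\le C\sqrt N$.
\end{proof}

\begin{rem}[The role of the Lipschitz constant]
The constants in~\eqref{eq:r}, \eqref{eq:m}, and~\eqref{eq:meanG} do not
involve $L_b$. For $|z|\le1$ and $u=t-\delta$, Jensen's inequality
and~\eqref{eq:r} give
\[
 \log\frac{p(s,x,t,y+z)}{p(s,x,t,y)}
 \ge\E_P\log\frac{p(u,X_u,t,y+z)}{p(u,X_u,t,y)}
 \ge z\cdot\E_PG_u-C(\delta^{-1}+\delta N).
\]
The corresponding increment of $\log q$ is at most $z\cdot g$. Thus
$r(s,x,t,y)-r(s,x,t,y+z)\le F_\tau(|g|)$ with $C$ independent of $L_b$. The
cases $N\le1$ and $\tau^2N\le1$ follow directly from~\eqref{eq:r}. Regularity
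of $b$ is needed only to pass from unit increments to derivatives.
\end{rem}

We now average over the data. Under (G), put
\[
 p_t(y):=\int p(0,x,t,y)\,\mu_{data}(dx),\qquad
 \Sigma_t:=\Phi(t,0)\Sigma_0\Phi(t,0)^\T+V(0,t),
\]
and $\Psi_t:=\log(p_t/\varphi_{\Sigma_t})$. Thus
$\nabla\Psi_t(y)=\nabla\log p_t(y)+\Sigma_t^{-1}y$.

\begin{thm}[Marginal score]\label{thm:marginal}
Assume \textup{(G)} and \textup{(F)}, and let $t\in(0,T]$. With constants that
also depend on $t$ and $\mu_{data}$, we have $|\Psi_t(y)|\le C(1+|y|)$ and
\[
 |\nabla\log p_t(y)+\Sigma_t^{-1}y|
 \le\sqrt{\frac{B_0|\Sigma_t^{-1}y|}{\lambda_0}}\,\log_+|y|+C\sqrt{1+|y|},
 \qquad y\in\mathbb R^d.
\]
\end{thm}
\begin{proof}
Let $\pi_y(dx):=p(0,x,t,y)\mu_{data}(dx)/p_t(y)$ and
$\bar x:=\Sigma_0\Phi(t,0)^\T\Sigma_t^{-1}y$. A direct calculation gives
\begin{equation}\label{eq:gbar}
 g(0,x,t,y)=-\Sigma_t^{-1}y+V(0,t)^{-1}\Phi(t,0)(x-\bar x).
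\end{equation}
If $\Sigma_0$ is positive definite, then
$\varphi_{\Sigma_0}(x)q(0,x,t,y)=\varphi_{\Sigma_t}(y)\varphi_{\Sigma'}(x-\bar x)$
for a covariance $\Sigma'$ independent of $y$. By (G) and~\eqref{eq:r},
\[
 p_{data}(x)p(0,x,t,y)=\varphi_{\Sigma_t}(y)\,\varphi_{\Sigma'}(x-\bar x)\,
 e^{O(1+|y|+|x-\bar x|)}.
\]
Integration in $x$ proves the bound on $\Psi_t$ and also
\begin{equation}\label{eq:posterior}
 \int e^{|x-\bar x|^2/C}\,\pi_y(dx)\le e^{C(1+|y|)}.
\end{equation}
If $\Sigma_0=0$, both conclusions follow at once from~\eqref{eq:r} and the
bounded support. In either case, Jensen's inequality gives
$\int|x-\bar x|^2\pi_y(dx)\le C(1+|y|)$. Differentiating $p_t$ under the
integral and using~\eqref{eq:gbar}, we obtain
\begin{equation}\label{eq:average}
 \nabla\Psi_t(y)=\int\nabla_yr(0,x,t,y)\,\pi_y(dx)+O\big(\sqrt{1+|y|}\big).
\end{equation}
The function $F_t$ is Lipschitz on $[0,\infty)$. By Theorem~\ref{thm:kernel}
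and~\eqref{eq:gbar}, the integral therefore has norm at most
$F_t(|\Sigma_t^{-1}y|)+C\sqrt{1+|y|}$. This proves the claim.
\end{proof}

\section{A shear layer and sharpness of the estimate}\label{sec:sharp}

\subsection{Construction of the drift}

Let $d\ge2$ and $B_0>0$. For $j\ge2$, put $R_j:=4^j$. Choose rational numbers
$k_j\in(0,j]$ so that every positive rational occurs infinitely often. For
$R\ge16$, define
\[
 \theta_R(z):=\int_0^z\Big(\log\frac1{\eta+R^{-1/2}}-\log\log R\Big)d\eta,
 \qquad0\le z\le\tfrac12,
\]
so that $|\theta_R'|\le2\log R$. On the disjoint intervals $[R_j/2,3R_j/2]$, set
\[
 \Gamma_0(x_1):=k_j\sqrt{R_j}\;\theta_{R_j}\big(|x_1/R_j-1|\big).
\]
Extend $\Gamma_0$ continuously, making it affine on each gap and constant to the
left of the first interval. Its slope on the $j$th interval is at most
$2k_jR_j^{-1/2}\log R_j$ in absolute value, and its slope on the following gap
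is $O(j^22^{-j})$. Hence $\Gamma_0$ is Lipschitz.

Let $\Gamma$ be the convolution of $\Gamma_0$ with a fixed smooth, compactly
supported probability density. Then $\Gamma-\Gamma_0$ is bounded and
$\Gamma'\in C_b^\infty$. Let $\chi$ be smooth and nondecreasing, equal to $-1$
on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The drift is
\begin{equation}\label{eq:shear}
 b(x):=B_0\,\chi\big(x_2-\Gamma(x_1)\big)\,\e_1.
\end{equation}
It belongs to $C_b^\infty$ and has supremum norm $B_0$. It points to the right
above an asymptotically horizontal interface and to the left below it. The
interface has a shallow notch at each $x_1=R_j$.

\subsection{A Hardy-type inequality}

A bridge ending in a notch can either follow the interface or cut through the
region where the drift is unfavorable. The next inequality bounds the energy
saved by such shortcuts.

\begin{lem}\label{lem:hardy}
If $f\in H_0^1(0,\rho_1)$ is nonnegative, then
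\[
 \int_0^{\rho_1}\frac{f(\rho)}\rho\,d\rho\le|\{f>0\}|^{1/2}\,\|f'\|_{L^2}.
\]
\end{lem}
\begin{proof}
Let $J=(\eta,\eta+l)$ be a component of $\{f>0\}$. Since $f$ vanishes at both
ends of $J$, integration by parts gives
\[
 \int_J\frac f\rho\,d\rho\le\int_J\frac f{\rho-\eta}\,d\rho
 =\int_Jf'(\rho)\Big(\log\frac l{\rho-\eta}-1\Big)d\rho
 \le l^{1/2}\|f'\|_{L^2(J)}.
\]
Here we used $\int_0^1(\log(1/z)-1)^2dz=1$. Sum over the components and apply
the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The matching lower bound}

\begin{thm}[Sharpness]\label{thm:sharp}
Let $d\ge2$ and let $b$ be given by~\eqref{eq:shear}. Let $A=-\kappa I_d$ and
$a=\lambda_0I_d$, with any $\kappa\ge0$ and $\lambda_0>0$. Suppose that
\textup{(G)} holds with $\Sigma_0=v_0I_d$, $v_0\ge0$, and write
$\Sigma_t=v_tI_d$. Then, for every $t>0$ with $\kappa v_t\ne\lambda_0$,
\[
 \limsup_{|y|\to\infty}
 \frac{|\nabla\log p_t(y)+y/v_t|}{\sqrt{|y|}\,\log|y|}
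 =\sqrt{\frac{B_0}{\lambda_0v_t}}.
\]
\end{thm}
Since $\partial_tv_t=\lambda_0-2\kappa v_t$, at most one time is excluded. None
is excluded if $\kappa v_0<\lambda_0$.
\begin{proof}
Theorem~\ref{thm:marginal} gives the upper bound. For the lower bound, put
$c:=\lambda_0/v_t-\kappa\ne0$ and fix a rational $k>0$ with
\begin{equation}\label{eq:K}
 K:=k|c|<2\sqrt{B_0\lambda_0/v_t}.
\end{equation}
Let $R\to\infty$ through those $R_j$ for which $k_j=k$. Set
\[
 y:=R\e_1+w\e_2,\quad\text{where }\log^2R\le w\le2\log^2R,
\]
and
\[
 L:=\log\log R,\qquad\rho_0:=R^{-1/2}\log^3R,\qquad\rho_1:=L^{-3/2}.
\]
For large $R$, we have $\rho_0<\rho_1<\min\{1,t\}$. By~\eqref{eq:posterior},
there is a constant $M$ with $\pi_y(|x-\bar x|>M\sqrt R)\le e^{-R}$.

Fix $x$ with $|x-\bar x|\le M\sqrt R$, and let $P$ be the bridge from $(0,x)$
to $(t,y)$. In this proof, constants may depend on $t$, $k$, $M$, and the data.
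All estimates are uniform in $x$ and $w$. We write $X(\rho)$ for $X_{t-\rho}$,
and likewise for other paths. Primes denote derivatives in $\rho$, and the
subscripts $1,2$ on paths denote coordinates. Adaptedness always refers to
forward time.

Step 1.
We describe the interface relative to the mean path. By~\eqref{eq:gbar},
$g=-y/v_t+O(\sqrt R)$. Equation~\eqref{eq:mean} gives
$\bar X''=\kappa^2\bar X$, $\bar X(0)=y$, and $\bar X'(0)=-cy+O(\sqrt R)$. Let
$\zeta$ solve $\zeta''=\kappa^2\zeta$ with $\zeta(0)=1$ and $\zeta'(0)=-c$.
Then, on $[0,\rho_1]$,
\begin{equation}\label{eq:ray}
 \bar X(\rho)=\zeta(\rho)y+O(\rho\sqrt R),\qquad
 \ell_1(\rho)=(1+o(1))R/v_t.
\end{equation}
The function $z:=|1-\zeta|$ is smooth on this interval, with $z(0)=0$,
$z'=|c|+O(\rho)$, and $z''=O(1)$. Define
\[
 \gamma(\rho):=\Gamma_0(R\zeta(\rho))+w-\bar X_2(\rho)
 =k\sqrt R\,\theta_R(z(\rho))+O(\rho\sqrt R),\qquad0\le\rho\le\rho_1.
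\]
Thus $\gamma(0)=0$. For $z\ge R^{-1/2}$, we have
$\theta_R(z)=z(\log(1/z)-L+O(1))$. It follows that
\begin{equation}\label{eq:ends}
 \gamma(\rho_0)=\big(\tfrac12K+o(1)\big)\rho_0\sqrt R\log R,\qquad
 \gamma(\rho_1)=-(K+o(1))L^{1/4}\sqrt{R\rho_1}.
\end{equation}
Using $\bar X''=\kappa^2\bar X$, $|\theta_R'(z)|\le L+\log(1/z)$, and
$\rho_1L\to0$, we also obtain
\begin{equation}\label{eq:force}
\begin{aligned}
 -\gamma''+\kappa^2\gamma
 &=k\sqrt R\Big[\frac{(z')^2}{z+R^{-1/2}}-\theta_R'(z)z''
   +\kappa^2\theta_R(z)\Big]+\kappa^2w\\
 &\le\frac{K\sqrt R}\rho+C\sqrt R\Big(L+\log\frac1\rho\Big)
 \le(K+o(1))\frac{\sqrt R}\rho.
\end{aligned}
\end{equation}

Step 2.
We derive a comparison inequality. In the present setting, \eqref{eq:bridge}
reads $d\xi_u=-\varpi(t-u)\xi_u\,du+\sqrt{\lambda_0}\,dW_u$, where
$\varpi(\rho):=\kappa\coth(\kappa\rho)$, or $1/\rho$ if $\kappa=0$. Under $P$,
write $\xi=\tilde\xi+h$, where $\tilde\xi$ solves the same equation driven by
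$\widetilde W$. Then $\tilde\xi$ is a centered Gaussian bridge. The process $h$
is adapted and satisfies $\varpi h-h'=\sqrt{\lambda_0}\,\omega$ and $h(t)=0$.
Since $\varpi'+\varpi^2=\kappa^2$,
\[
 \int_\rho^t|\varpi h-h'|^2
 =\int_\rho^t\big(|h'|^2+\kappa^2|h|^2\big)+\varpi(\rho)|h(\rho)|^2.
\]
The left-hand side stays bounded as $\rho\downarrow0$, so $h\in H_0^1(0,t)$.
For any path in this space the last term tends to zero. Consequently
\[
 \int_0^t|\omega|^2=\|h\|^2:=\frac1{\lambda_0}\int_0^t\big(|h'|^2+\kappa^2|h|^2\big),
 \qquad\E_P\|h\|^2=2H\le CR.
\]

Let $f$ be a real adapted process with paths in $H_0^1(0,t)$ and
$\E_P\|f\|^2<\infty$. Let $P^f$ be the law of $X+f\e_2$ under $P$. The entropy,
relative to Wiener measure, of a Brownian motion with an adapted drift is at
most half the expected squared $L^2$ norm of the
drift~\cite[Proposition~1]{lehec}. Apply the preceding isometry to $h+f\e_2$
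and push forward by the solution map of the bridge equation. This gives
$D_{KL}(P^f\,\|\,Q)\le\frac12\E_P\|h+f\e_2\|^2$. The Gibbs inequality gives
\[
 \E_{P^f}S-D_{KL}(P^f\,\|\,Q)\le r=\E_PS-\tfrac12\E_P\|h\|^2.
\]
Estimating $S^\circ$ under both laws by~\eqref{eq:Scirc}, we conclude that
\begin{equation}\label{eq:compare}
\begin{aligned}
 &\E_P\int_0^t\big(b(X+f\e_2)-b(X)\big)\cdot\ell\,d\rho\\
 &\qquad\le\tfrac12\E_P\big(\|h+f\e_2\|^2-\|h\|^2\big)
 +C\big(R+\E_P\|f\|^2\big)^{1/2}.
\end{aligned}
\end{equation}

Step 3.
We discard an exceptional event. By~\eqref{eq:subg} and~\eqref{eq:r},
$\E_Qe^{2(S-r)}\le e^{CR}$. Hence $P(E)\le e^{CR}Q(E)^{1/2}$ for every event
$E$. Use this bound for $\xi$, and use the Gaussian law of $\tilde\xi$
directly. For a sufficiently large constant $M'$, \eqref{eq:subg} then shows that
\[
 \Omega_0:=\Big\{\sup|\xi|\le M'\sqrt R,\quad
 |\xi(\rho_1)|\le M'\sqrt{R\rho_1},\quad\sup|\tilde\xi|\le w/2\Big\}
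\]
satisfies $P(\Omega_0^c)\le R^{-2}$ for large $R$.

On $\Omega_0$, we have $|h(\rho_1)|\le(M'+1)\sqrt{R\rho_1}$, and
so $h_2(\rho_1)\ge\gamma(\rho_1)$ by~\eqref{eq:ends}. We also have
$X_1=R\zeta+O(\sqrt R)$ on $[0,\rho_1]$. The slope bound for $\Gamma_0$ gives
$\Gamma(X_1)=\Gamma_0(R\zeta)+O(\log R)$ there. Therefore
$X_2-\Gamma(X_1)=h_2-\gamma+w+\tilde\xi_2+O(\log R)$, and
\begin{equation}\label{eq:side}
 h_2-\gamma+1\le X_2-\Gamma(X_1)\le h_2-\gamma+2w-1
 \qquad\text{on }\Omega_0\times[0,\rho_1].
\end{equation}

Step 4.
We lift the path wherever it passes below the interface. Put
\[
 f(\rho):=\mathbf 1_{\{h_2(\rho_1)\ge\gamma(\rho_1)\}}
 \big(\gamma(\rho)-h_2(\rho)\big)_+,\qquad0\le\rho\le\rho_1,
\]
and $f:=0$ on $[\rho_1,t]$. The indicator is known at forward time $t-\rho_1$,
and $f(0)=f(\rho_1)=0$. Thus $f$ is admissible in Step~2. Set
\[
 U:=\{\rho:f(\rho)>2w\},\qquad\alpha:=(R|U|)^{1/2},\qquad
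 \beta:=\|f'\|_{L^2},
\]
so that $\beta^2/\lambda_0\le\|f\|^2\le C\beta^2$.

The integrand on the left of~\eqref{eq:compare} is nonnegative, because $\chi$
is nondecreasing and $\ell_1>0$ on $[0,\rho_1]$. On $\Omega_0$ and for
$\rho\in U$, \eqref{eq:side} gives $b(X)=-B_0\e_1$ and $b(X+f\e_2)=B_0\e_1$.
By~\eqref{eq:ray}, the left-hand side of~\eqref{eq:compare} is at least
\begin{equation}\label{eq:gain}
 \big(2B_0/v_t-o(1)\big)\E_P\alpha^2-1.
\end{equation}

On $\{f>0\}$ we have $h_2+f=\gamma$. Elsewhere $f=f'=0$ almost everywhere.
Integration by parts and~\eqref{eq:force} therefore give
\begin{align*}
 \tfrac12\big(\|h+f\e_2\|^2-\|h\|^2\big)
 &=\frac1{\lambda_0}\int_0^{\rho_1}(-\gamma''+\kappa^2\gamma)f\,d\rho-\tfrac12\|f\|^2\\
 &\le\frac{(K+o(1))\sqrt R}{\lambda_0}\int_0^{\rho_1}\frac f\rho\,d\rho
 -\frac{\beta^2}{2\lambda_0}.
\end{align*}
Write $f=(f-2w)_++\min\{f,2w\}$ and apply Lemma~\ref{lem:hardy} to the first
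term. Bound the second by $\beta\sqrt\rho$ for $\rho\le1/R$ and by $2w$
otherwise. Then
\[
 \sqrt R\int_0^{\rho_1}\frac f\rho\,d\rho\le\alpha\beta+2\beta+2w\sqrt R\log R.
\]
Combining these estimates with~\eqref{eq:compare} and~\eqref{eq:gain}, we get
\[
 \E_P\Big[\Big(\frac{2B_0}{v_t}-o(1)\Big)\alpha^2
 -\frac{K+o(1)}{\lambda_0}\alpha\beta+\frac{\beta^2}{2\lambda_0}\Big]
 \le C\sqrt R\log^3R+C(\E_P\beta^2)^{1/2}.
\]
Condition~\eqref{eq:K} says exactly that the limiting quadratic form is
positive definite. Hence $\E_P\beta^2\le C\sqrt R\log^3R=CR\rho_0$, and
\begin{equation}\label{eq:small}
 \E_Pf(\rho_0)\le\sqrt{\rho_0}\,\E_P\beta\le C\rho_0\sqrt R.
\end{equation}

Step 5.
We read off the score. On $\Omega_0$,
$h_2(\rho_0)\ge\gamma(\rho_0)-f(\rho_0)$. The contribution of $\Omega_0^c$ to
$\E_P|h_2(\rho_0)|$ is at most $C(\E_P\|h\|^2)^{1/2}R^{-1}\le1$. Since
$\tilde\xi$ is centered, \eqref{eq:ends} and~\eqref{eq:small} give
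$\E_P\xi_2(\rho_0)\ge(\frac12K-o(1))\rho_0\sqrt R\log R$. By~\eqref{eq:G},
$G(\rho_0)-g$ equals $\xi(\rho_0)$ times a deterministic scalar of the form
$(1+o(1))/(\lambda_0\rho_0)$. Thus
\[
 \e_2\cdot\E_P[G(\rho_0)-g]\ge\Big(\frac K{2\lambda_0}-o(1)\Big)\sqrt R\log R.
\]
Take $u=t-\rho_0$ in~\eqref{eq:split}. By~\eqref{eq:m},
$\E_P|G(\rho_0)|\le CR$. Theorem~\ref{thm:kernel}, the bound
$\log_+\eta\le C\eta^{1/12}$, and Jensen's inequality show that the last term
in~\eqref{eq:split} has norm at most
\[
 \E_PF_{\rho_0}(|G(\rho_0)|)\le C\rho_0^{1/6}R^{7/12}+C\sqrt R
 \le C\sqrt{R\log R}.
\]
Consequently
$\partial_{y_2}r(0,x,t,y)\ge(K/(2\lambda_0)-o(1))\sqrt R\log R$ whenever
$|x-\bar x|\le M\sqrt R$.

The remaining values of $x$ have $\pi_y$-measure at most $e^{-R}$. They
contribute $o(1)$ to~\eqref{eq:average}, because~\eqref{eq:crude} gives
$\int|\nabla_yr|^2d\pi_y\le CR^2$. We have proved that
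\begin{equation}\label{eq:lower}
 \partial_2\Psi_t(R\e_1+w\e_2)
 \ge\Big(\frac K{2\lambda_0}-o(1)\Big)\sqrt R\log R,
 \qquad\log^2R\le w\le2\log^2R.
\end{equation}
Finally, let $K$ increase to the bound in~\eqref{eq:K}.
\end{proof}

\section{Specializations}\label{sec:special}

\subsection{Variance-exploding and variance-preserving dynamics}

The VE model has $\kappa=0$, and the VP model has $\kappa=\lambda_0/2$. In both
cases Theorem~\ref{thm:sharp} applies at every $t>0$ if the data are standard
Gaussian or have bounded support.

\begin{cor}[Failure of closure and of Lipschitz continuity]\label{cor:lip}
Under the hypotheses of Theorem~\textup{\ref{thm:sharp}}, the reverse drift at
forward time $t$ is not the sum of a linear field and a bounded field.
Moreover, $\log p_t$ is neither semiconcave nor semiconvex on $\mathbb R^d$. In
particular, the score is not Lipschitz.
\end{cor}
\begin{proof}
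The field $\nabla\Psi_t$ is unbounded and is $o(|y|)$, which proves the first
assertion. If $\log p_t$ were semiconcave, we would have
$\Psi_t(y+z)\le\Psi_t(y)+z\cdot\nabla\Psi_t(y)+C|z|^2$ for all $y,z$. Choose $z$
of length $\sqrt{|y|}$ opposite to $\nabla\Psi_t(y)$. Since $\Psi_t$ has at most
linear growth, this gives $|\nabla\Psi_t(y)|\le C\sqrt{|y|}$ for $|y|\ge1$,
contrary to Theorem~\ref{thm:sharp}. For semiconvexity, apply the same argument
to $-\Psi_t$.
\end{proof}

Thus the smooth-density condition in~\cite[Assumption~3]{nakano} can fail for
Gaussian data and an autonomous $b\in C_b^\infty$. By reducing $B_0$, one can
make $b$ arbitrarily small in any prescribed $C^k$ norm.

\subsection{The kernel hypothesis}

Assumption~2 of~\cite{nakano} consists of two-sided Gaussian bounds, a
log-gradient bound, and boundedness of $\vartheta$. The next result decides each
part. As is usual, we allow different constants for the prefactor and the
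dilation in the Gaussian bounds.

\begin{cor}[Kernel estimates and Fisher information]\label{cor:hypothesis}
Assume \textup{(F)}, and write $V=V(s,t)$ and $z=y-\Phi(t,s)x$.
\begin{enumerate}
\item[\textup{(i)}] We have $C^{-1}\varphi_{2V/3}(z)\le p\le C\varphi_{2V}(z)$ and
$|\nabla_y\log p|\le C\|V^{-1/2}\|_{\mathrm{op}}(1+|V^{-1/2}z|)$.
\item[\textup{(ii)}] For any data law, $\E|\vartheta(0,X_0,t,X_t)|^2\le Ct$.
If the data have finite Fisher information $J_1$, then
$\sup_{0<t\le T}\E|\nabla\log p_t(X_t)|^2\le C(1+J_1)$.
\item[\textup{(iii)}] For the coefficients in
Theorem~\textup{\ref{thm:sharp}},
$\sup_{x,y}|\vartheta(0,x,t,y)|=\infty$ for every $t>0$.
\end{enumerate}
\end{cor}
\begin{proof}
We have $\tau|g|\le C|z|$. Hence~\eqref{eq:r} gives
$|r|\le C+\frac14|V^{-1/2}z|^2$. Together with~\eqref{eq:crude}, this
proves~(i).

Since $\E|X_t-\Phi(t,0)X_0|^2\le Ct$, \eqref{eq:crude} also gives the first
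claim in~(ii). If $J_1<\infty$, then $p_{data}\in W^{1,1}$. Integration by parts
in $x$, as in~\cite[Theorem~1]{nakano}, gives
\begin{equation}\label{eq:ibp}
 \nabla\log p_t(y)=\int\big[\Phi(t,0)^{-\T}\nabla\log p_{data}(x)
 +\vartheta(0,x,t,y)\big]\pi_y(dx).
\end{equation}
Jensen's inequality yields the Fisher bound.

For~(iii), take $\mu_{data}=N(0,v_0I_d)$ with $v_0>0$ and
$\kappa v_0<\lambda_0$. By~\eqref{eq:posterior}, the first term
in~\eqref{eq:ibp} integrates to $-y/v_t+O(\sqrt{1+|y|})$. A bounded $\vartheta$
would therefore contradict Theorem~\ref{thm:sharp}.
\end{proof}

The half-order estimates in~\cite[Theorem~4 and Corollary~1]{nakano} use the
kernel hypothesis only through the existence of a positive differentiable
density and the uniform Fisher bound. They therefore remain valid when that
hypothesis is deleted and the others are retained. Part~(ii) also verifies the
sufficient condition for the initial endpoint limit given
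in~\cite[Remark~1]{nakano}.

\subsection{The invariant law}

\begin{cor}[Stationary score]\label{cor:invariant}
Let $b$ be autonomous and satisfy \textup{(F)}, and let $p_\infty$ be the
invariant density of $dX_t=(-X_t+b(X_t))\,dt+\sqrt2\,dW_t$. Then
\[
 |\nabla\log p_\infty(y)+y|\le\sqrt{B_0|y|/2}\,\log_+|y|+C\sqrt{1+|y|},
\]
where $C$ may depend on $b$. For $d\ge2$ and the drift~\eqref{eq:shear}, the
constant $\sqrt{B_0/2}$ is attained in the upper limit. In that case
$\log(p_\infty/\varphi_{I_d})$ is not the sum of a bounded function and a
Lipschitz function.
\end{cor}
\begin{proof}
We verify (G) for $p_\infty$ with $\Sigma_0=I_d$. Put $M:=B_0+1$ and
$\mathcal V(x):=\exp(|x|^2/2-M\sqrt{1+|x|^2})$. The generator
$\mathcal L=\Delta+(b-x)\cdot\nabla$ satisfies
\[
 \mathcal L\mathcal V\le(C-|x|)\mathcal V\le C'-\mathcal V.
\]
This Lyapunov inequality gives an invariant law that integrates $\mathcal V$.
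The kernel is bounded, positive, and continuous, so the invariant law is unique
and has a positive continuous density. Thus $\varrho:=p_\infty/\varphi_{I_d}$
satisfies $\int\varrho(x)e^{-M|x|}dx<\infty$.

Invariance, the reversibility of $q$, and~\eqref{eq:r} give
\[
 \varrho(y)=\int\varphi_{(1-e^{-2})I_d}(x-e^{-1}y)\,
 e^{O(1+|x|+|y|)}\varrho(x)\,dx.
\]
The product of the first two factors with $e^{M|x|}$ is at most $e^{C(1+|y|)}$,
uniformly in $x$. Hence $\varrho(y)\le e^{C(1+|y|)}$. For the lower bound, put
$m_n:=\min_{|y|\le2^n}\varrho(y)$ and restrict the integral to
$|x-e^{-1}y|\le1$. For $n\ge2$ we have $2^{n+1}/e+1\le2^n$, so
$m_{n+1}\ge e^{-C2^n}m_n$. Iteration gives $\varrho(y)\ge e^{-C(1+|y|)}$.

Now apply Theorems~\ref{thm:marginal} and~\ref{thm:sharp} with
$p_{data}=p_\infty$, $t=1$, $\kappa=1$, $\lambda_0=2$, and $v_t=1$. The last
assertion holds because, by~\eqref{eq:lower}, the increments of $\log\varrho$
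over unit segments are unbounded.
\end{proof}

In particular, the decomposition that underlies the method of~\cite{mw} does not
extend to all perturbations in $C_b^\infty$ of the Ornstein--Uhlenbeck drift.

\begin{rem}[Scope of the results]
The growth found here occurs in the tails and is compatible with the
mean-square bounds of Corollary~\ref{cor:hypothesis}. Corollary~\ref{cor:lip}
concerns a hypothesis of the first-order theorem in~\cite{nakano}. It does not
say that first-order convergence fails. The lower-order constants depend on the
dimension. Sharpness is proved for $d\ge2$ and isotropic linear coefficients.
Some restriction is necessary, since for $d=1$ the stationary score in
Corollary~\ref{cor:invariant} is exactly $-y+b(y)$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Time reversal can turn a bounded perturbation of a linear drift into one of
size $\sqrt{|y|}\log|y|$. For data with bounded support or Gaussian tails, no
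faster growth is possible, and a smooth shear layer attains the best constant.
Lipschitz continuity of the score and boundedness of the kernel correction are
therefore additional restrictions on this class, whereas the uniform Fisher
bound follows from finite data Fisher information alone. We have not determined
the optimal growth of the score Jacobian.

\end{document}
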